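# Noise-induced price cycles in the stochastic Bass model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In deterministic Bass models, the optimal price of a new product has a single peak. We ask whether a preannounced price path keeps this shape when sales follow a Bass stochastic differential equation (SDE) with linear price response and price-independent noise. We assume constant unit cost, no discounting, prices between cost and the choke price, and noise that vanishes in an empty and in a saturated market. Let $p$ and $q$ be the coefficients of innovation and imitation. When $q/(kp)$ is large, we construct a noise coefficient and a horizon for which a periodic two-price path beats every path with at most $k$ peaks by a factor of order $\log(q/(kp))$. Conversely, one flat price, independent of the noise and the horizon, always earns at least $1/(e(2+\ln(1+q/p)))$ of the optimum. For fixed $k$, the worst-case loss from allowing only $k$ peaks is therefore $\Theta(\log(q/p))$. Cycles also pay under arbitrarily weak Wright–Fisher noise, if the horizon is long and $p/q$ is small. If the noise variance instead scales with the price response, one peak always suffices.

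*Keywords:* optimal pricing policy; Bass model; stochastic differential equation; price cycles; open-loop control; approximation guarantee

## 1. Introduction

A firm that launches a durable product has a reason to start cheaply, since early buyers attract later ones. It raises the price as word of mouth builds and lowers it as the market fills. This increase–decrease pattern is the basic structural result of the diffusion pricing literature, and it has been established for several deterministic models.

Chakravarty et al. (2014) study the problem under uncertain demand. They recall the deterministic pattern, and then use simulation to optimize 400 separate prices, all fixed before the launch, for a Bass SDE whose noise does not respond to price. This raises a question that appears not to have been asked. Is so much freedom needed, or would a search over single-peaked paths do as well?

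We show that the freedom can be needed, and we determine the order of its worst-case value. In the model of Section 3 (constant cost, no discounting, no sales below cost, and noise that vanishes at both ends of the market), we prove the following.

- For every noise coefficient and horizon, an explicit flat price is within a factor $e(2+\ln(1+q/p))$ of the optimum (Theorem 1).
- For large $q/(kp)$ and suitable noise and horizon, every path with at most $k$ peaks loses a factor of order $\log(q/(kp))$ to a periodic path (Theorem 2). The two bounds have the same order when $k\le (q/p)^{1-\vartheta}$ for a fixed $\vartheta>0$.
- The effect does not require specially designed noise. Under any sufficiently weak Wright–Fisher noise, any fixed bound on the number of peaks costs at least 10% of the profit, for a suitably long horizon and small $p/q$ (Theorem 3).
- If price scales the variance as it scales the drift, single-peaked paths lose nothing (Theorem 4).

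Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the two special noise settings, and Section 7 concludes. A regularity lemma is proved in the Appendix.

## 2. The shape of optimal prices in diffusion models

### 2.1. Deterministic demand

Robinson and Lakhani (1975) introduced a multiplicative price effect into the model of Bass (1969). Dolan and Jeuland (1981) and Kalish (1983) related rising prices to word of mouth and falling prices to saturation. Krishnan et al. (1999) found decreasing or increase–decrease prices in a version of the generalized Bass model. More recently, Bouhmady et al. (2026) proved, for exponential price response, that the single peak survives price bounds and a sales target.

### 2.2. Uncertain demand

Raman and Chatterjee (1995) introduced the SDE considered here and studied feedback prices. Chakravarty et al. (2014) analyzed the convergence of a gradient scheme for preannounced prices. Agrawal et al. (2021) and Zhang et al. (2022) studied pricing and learning in Bass models with individual arrivals. We know of no earlier result on the number of peaks of an optimal preannounced path in the SDE model, or of a profit guarantee that is uniform over its noise coefficient.

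### 2.3. Other sources of price cycles

Cycles are known to arise when consumers wait for discounts (Conlisk et al., 1984; Narasimhan, 1989) and when they remember past prices (see Baek et al., 2025). The closest mechanism is that of Ajorlou et al. (2018), where repeated free offers carry word of mouth through low-valuation parts of a network. Our model has no strategic consumers, memory or network, and its cycles disappear when the noise is removed.

## 3. Problem formulation

Cumulative sales start at zero and satisfy

$$dX=(M-X)\Big(p+\frac qM X\Big)(1-\gamma p_r(t))\,dt+\sigma(X)\,dW, \tag{1}$$

where $p,q>0$. The unit cost $c<1/\gamma$ is constant. The firm chooses a deterministic measurable path $p_r:[0,T]\to[c,1/\gamma]$ to maximize $E\int_0^T(p_r-c)\,dX$.

We measure sales in units of $M$, time in units of $1/(q(1-\gamma c))$, and profit in units of $M(1/\gamma-c)$, and we keep the letters $X,\sigma,T$. Put

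$$u=\frac{1-\gamma p_r}{1-\gamma c}\in[0,1],\qquad \varepsilon=\frac pq,\qquad f(x)=(1-x)(\varepsilon+x).$$

The problem becomes

$$dX_t=u(t)f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad J(u)=\int_0^T u(t)(1-u(t))\,Ef(X_t)\,dt, \tag{2}$$

with $X_0=0$. The margin is $1-u$. Thus $u=1$ means selling at cost, and $u=1/2$ is the myopic price $(c+1/\gamma)/2$. We write $a=\sigma^2/2$ and $L_v=vf\partial_x+a\partial_{xx}$.

**Assumption 1.** *The function $\sigma:[0,1]\to[0,\infty)$ is Hölder continuous of order $1/2$, and $\sigma(0)=\sigma(1)=0$.*

This assumption is in force throughout. We use three standard consequences.

- **(F1)** Equation (2) has a pathwise unique solution, which stays in $[0,1]$ (Yamada and Watanabe, 1971).
- **(F2)** The solution for any adapted control with values in $[0,1]$ lies below the solution for $u\equiv1$ (Ikeda and Watanabe, 1989, Theorem VI.1.1).
- **(F3)** The law of $X$ is weakly continuous under uniform convergence of $\sigma$ and $L^1$ convergence of $u$. Indeed, bounded coefficients give tightness, and (F1) identifies the limit.

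Let $V=\sup_uJ(u)$, and let $V_k$ be the supremum over paths $u$ of total variation at most $k$. A price path is *single-peaked* if it is first nondecreasing and then nonincreasing. It has *at most $k$ peaks* if $[0,T]$ is a union of $k$ closed intervals on each of which it is single-peaked. Such a path earns at most $V_{2k}$. A path with $k$ price changes earns at most $V_k$.

Let $m_v(t)=EX_t$ under the constant control $v$, and let $g=m_1'$ be the expected sales rate when the product is sold at cost. Margins are at most one, so (F2) gives

$$V\le m_1(T). \tag{3}$$

The same bound holds for feedback policies.

**Remark 1.** The noise coefficients in the experiments of Chakravarty et al. (2014) do not vanish at zero. They allow negative cumulative sales and are not covered by Assumption 1. We use the continuous-time objective of that paper, so the cycles found below are not caused by discretization.

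## 4. A flat price for arbitrary noise

We first show that a small margin cannot destroy much demand. For smooth $\sigma$, let $w(t,x)=E[X_t\mid X_0=x]$ under $u\equiv1$. This function is smooth and satisfies $w_t=L_1w$ and $w(0,x)=x$. Write $y=w_x$. Then

$$w_t=E[f(X_t)\mid X_0=x]\ge0,\qquad g(t)=w_t(t,0)=\varepsilon y(t,0). \tag{4}$$

**Lemma 1.** *For smooth $\sigma$, we have $y>0$ and $y_x\le0$. For every $\sigma$ satisfying Assumption 1, $g$ is positive and log-concave.*

The proof is in the Appendix. The next inequality compares sales at two prices and does not involve $\sigma$ explicitly.

**Lemma 2.** *For $0<v\le1$,*

$$m_v(T)\ \ge\ v\varepsilon\int_0^T\big(g(t)/\varepsilon\big)^v\,dt .$$

*Proof.* The Bernstein polynomials of $\sigma$ satisfy Assumption 1 and converge uniformly to $\sigma$. By (F3), we may therefore take $\sigma$ smooth. Define

$$\phi(t,x)=\int_0^x y(t,z)^v\,dz+v\varepsilon\int_0^t y(s,0)^v\,ds .$$

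Then $\phi(0,x)=x$ and

$$L_v\phi=vy^{v-1}(fy+ay_x)=vy^{v-1}w_t .$$

Next, differentiate $\phi$ in $t$, use $y_t=(w_t)_x$, and integrate by parts. By (4), the boundary term at zero cancels $v\varepsilon y(t,0)^v$. Hence

$$\phi_t=vy^{v-1}w_t-v\int_0^x w_t\,\partial_z\big(y^{v-1}\big)\,dz .$$

The integrand is nonnegative by (4) and Lemma 1, so $\phi_t\le L_v\phi$. Under the control $v$, the process $\phi(T-t,X_t)$ is therefore a submartingale. This gives $m_v(T)\ge\phi(T,0)$, which is the claim. □

Let $R=\max f/\varepsilon$. It equals $(p+q)^2/(4pq)$ if $q\ge p$, and $1$ otherwise. In both cases $R\le1+q/p$.

**Theorem 1.** *For every $\sigma$, $T$ and $\delta\in(0,1)$, the flat price $c+\delta(1/\gamma-c)$ earns at least $\delta(1-\delta)R^{-\delta}m_1(T)$. With $\delta=1/(2+\ln R)$, it earns at least*

$$\frac{V}{e(2+\ln R)} .$$

*Proof.* The profit is $\delta m_{1-\delta}(T)$. Since $g\le R\varepsilon$, we have $\varepsilon(g/\varepsilon)^{1-\delta}\ge R^{-\delta}g$, and Lemma 2 gives the first bound. The stated $\delta$ is at most $1/2$, so

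$$(1-\delta)R^{-\delta}=e^{-1}(1-\delta)e^{2\delta}\ge e^{-1}(1-\delta)(1+2\delta)\ge e^{-1}.$$

Now apply (3). □

## 5. Analysis of cyclic price paths

### 5.1. The construction

We build a market with two stages. Below a threshold $b$, noise usually carries sales back toward zero. Reaching $b$, which we call takeoff, is rare, and even a small margin makes it much rarer. After takeoff, expected sales accrue slowly and are far less sensitive to price. A firm that has announced its prices cannot react to takeoff. It gains by alternating between provoking a takeoff and profiting from one that may have occurred.

Fix $k\ge1$ and define $H$ by $k\varepsilon=e^{-5H}$. Throughout this section, $H$ exceeds a sufficiently large absolute constant. Set

$$D=24H,\qquad S=160D,\qquad n=\lceil kH\rceil,\qquad T=2nS,$$

$$\lambda=1/S,\qquad b=\lambda-\varepsilon,\qquad \ell=\ln(\lambda/\varepsilon),\qquad \alpha=\ell/H,\qquad j=e^{H-\ell}.$$

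The number $j$ will be the order of the takeoff rate at zero margin. Since $\ell\ge5H-\ln S\ge4H$, we have

$$\alpha\ge4,\qquad \varepsilon<b<\tfrac12,\qquad Tj=2nS^2\varepsilon e^{H}\le4HS^2e^{-4H}\le\tfrac1{10}. \tag{5}$$

Choose $\eta\in(0,1/4)$ with $\eta(2T+\sqrt T)\le j$, and put $b'=b+\eta$. Write $z=x+\varepsilon$ and $\chi(x)=\min(1,x/\varepsilon)^2$. Define

$$\sigma(x)=z\sqrt{2\alpha(1-x)\chi(x)}\ \text{ on }[0,b],\qquad \sigma(x)=\frac{(x-b')(1-x)}{\eta}\ \text{ on }[b',1],$$

and interpolate linearly on $[b,b']$. This function is Lipschitz and satisfies Assumption 1.

Let $\theta$ be the hitting time of $b$, and let $Z_t=X_t+\varepsilon$. On $[0,b]$, direct differentiation gives

$$L_uz^\beta=\beta(1-x)z^\beta\big(u-\alpha(1-\beta)\chi\big). \tag{6}$$

For $v\in[0,1]$, put $\beta(v)=1-v/\alpha\in[3/4,1]$. Note that $(\varepsilon/\lambda)^{\beta(v)}=je^{-H(1-v)}$.

### 5.2. The takeoff rate

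**Lemma 3.** *Let $0\le t\le s\le\min(t+D,T)$, and suppose that $u\le v$ on $[(t-D)_+,s]$. Then*

$$E\big[(Z_{s\wedge\theta}/\lambda)^{\beta(v)};\ \theta>t\big]\le5Dj\,e^{-H(1-v)} .$$

*Proof.* Write $\beta=\beta(v)$. Let $\rho$ be the first time at or after $(t-D)_+$ at which $X\le\varepsilon$. If $t\le D$, then $\rho=0$.

On $[\varepsilon,b]$, (5) and (6) give $L_uz^{1/2}\le-(\alpha/16)z^{1/2}$. Thus $e^{\alpha r/16}Z_r^{1/2}$ is a supermartingale while $X_r\in(\varepsilon,b)$. Applying this on $[t-D,t]$ yields

$$P(\theta>t,\ \rho>t)\le e^{-\alpha D/16}(\lambda/\varepsilon)^{1/2}=e^{-\ell}\le(\varepsilon/\lambda)^\beta .$$

On this event the quantity inside the expectation is at most one.

For $u\le v$, (6) gives $L_uz^\beta\le z^\beta(1-\chi)\le2\varepsilon^\beta$ on $[0,b]$. Also, $Z_\rho^\beta\le2\varepsilon^\beta$ and $s-\rho\le2D$. Dynkin's formula from $\rho$ to $s\wedge\theta$ gives

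$$E\big[Z_{s\wedge\theta}^\beta;\ \rho\le t,\ \rho<\theta\big]\le(2+4D)\varepsilon^\beta .$$

The two events cover $\{\theta>t\}$, and $3+4D\le5D$. □

Taking $s=t+D\le T$ in Lemma 3 gives

$$P(t<\theta\le t+D)\le5Dj\,e^{-H(1-v)}. \tag{7}$$

The choice $v=1$ is always allowed, and $T$ is a multiple of $D$. Hence, for every path and every $t\le T$,

$$P(\theta\le T)\le5Tj\le\tfrac12,\qquad E\big[(Z_t/\lambda)^{\beta(1)};\ \theta>t\big]\le5Dj. \tag{8}$$

**Lemma 4.** *If $u=1$ on $[t,t+S)\subset[0,T]$, then $P(t<\theta\le t+S)\ge Sj/32$.*

*Proof.* Let $\beta=\beta(1)$ and $\varphi=z^\beta-\varepsilon^{\beta-1/2}z^{1/2}$, so that $0\le\varphi\le z^\beta$. We apply (6) to both terms and use $\beta\ge3/4$, $\alpha\ge4$ and $z\ge\varepsilon$. On $[0,b]$ this gives

$$L_1\varphi\ge(1-x)\varepsilon^{\beta-1/2}z^{1/2}\Big[\tfrac34(1-\chi)-\tfrac12+\chi\Big]\ge\frac{\varepsilon^\beta}{8}.$$

Since $P(\theta>T)\ge1/2$, Dynkin's formula gives

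$$E\big[\varphi(X_{(t+S)\wedge\theta});\ \theta>t\big]\ge S\varepsilon^\beta/16 .$$

By (8), the left side is at most $\lambda^\beta\big(P(t<\theta\le t+S)+5Dj\big)$. Divide by $\lambda^\beta$ and use $5D=S/32$. □

### 5.3. The profit

Define

$$\Psi(t)=\int_t^T(1-u(s))\,\lambda u(s)\exp\Big(-\lambda\int_t^su\Big)ds\in[0,1],\qquad \Pi(u)=E[\Psi(\theta);\ \theta\le T].$$

Thus $\Psi(t)$ is the expected margin from one customer who, from time $t$ on, buys at rate $\lambda u$.

**Lemma 5.** *For every path, $(1-b)\Pi(u)-j\le J(u)\le\Pi(u)+2Tj/H$.*

*Proof.* The expected profit before $\theta$ lies between $0$ and $EX_{\theta\wedge T}$. On $[0,b]$ we have $x\le\lambda(z/\lambda)^{\beta(1)}$. By (8), it follows that $EX_{\theta\wedge T}\le10\lambda Tj\le Tj/H$.

For the profit after $\theta$, put $\Delta(x)=f(x)-\lambda(1-x)=(1-x)(x-b)$. On $[0,1]$,

$$|\Delta(x)|\le\eta+(b'-x)_++\eta\sigma(x).$$

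The process $X$ is a bounded submartingale. It cannot leave $[b',1]$, because $\sigma(b')=0$ and the drift is nonnegative. Optional stopping between $\theta$ and the hitting time of $b'$ therefore gives $E[(b'-X_t)_+;\ \theta\le t]\le\eta$. Itô's formula for $X^2$ gives $E\int_0^T\sigma(X_t)^2dt\le1$. With the Cauchy–Schwarz inequality, we obtain

$$E\int_{\theta\wedge T}^T|\Delta(X_t)|\,dt\le\eta(2T+\sqrt T)\le j .$$

Now $\Psi(T)=0$ and $\Psi'=\lambda u\Psi-\lambda u(1-u)$ almost everywhere. Itô's formula for $\Psi(t)(1-X_t)$ yields

$$E\int_{\theta\wedge T}^Tu(1-u)f(X_t)\,dt=(1-b)\Pi(u)+E\int_{\theta\wedge T}^Tu(1-u-\Psi)\Delta(X_t)\,dt .$$

The last term has absolute value at most $j$, and $j\le Tj/H$. □

**Lemma 6.** *If $u$ has total variation at most $k$, then $\Pi(u)\le48\,Tj/H$.*

*Proof.* Extend $u$ by $u(0)$ to the left of $0$ and by $u(T)$ to the right of $T$. For integers $0\le i<T/D$, let $\delta_i$ be the infimum of $1-u$ on $[(i-1)D,(i+1)D]$. Let $\omega_i(r)$ be the variation of $u$ on $[(i-1)D,(i+1)D+r]$. These intervals split into $\lceil2+r/D\rceil$ families, each with disjoint interiors. Hence

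$$\sum_i\omega_i(r)\le(3+r/D)k. \tag{9}$$

Let $\xi$ be a standard exponential variable. We claim that, for $iD<t\le(i+1)D$,

$$\Psi(t)\le2\delta_i+4E\omega_i(4S\xi). \tag{10}$$

This is immediate if $\delta_i>1/2$, so suppose that $\delta_i\le1/2$. Let $\zeta$ be the first time at which $\lambda\int_t^{t+\zeta}u=\xi$. Then $\Psi(t)$ is the mean of $Q=(1-u(t+\zeta))\mathbf 1\{t+\zeta\le T\}$.

If $\omega_i(4S\xi)\le1/4$, then $u\ge1/4$ on $[t,t+4S\xi]$. In that case $\zeta\le4S\xi$, and so $Q\le\delta_i+\omega_i(4S\xi)$. Otherwise $Q\le1\le4\omega_i(4S\xi)$. This proves (10).

Apply (7) with $v=1-\delta_i$, and then (10), (9) and $\delta e^{-H\delta}\le1/(eH)$. We get

$$\Pi(u)\le5Dj\Big[\frac TD\cdot\frac{2}{eH}+4k\Big(3+\frac{4S}D\Big)\Big]\le5j\Big[\frac TH+17kS\Big].$$

Finally, $kS\le T/(2H)$. □

We can now prove the main result.

**Theorem 2.** *There are absolute constants $c_0,N_0>0$ with the following property. If $k\ge1$ and $q/(kp)\ge N_0$, then there are a Lipschitz $\sigma$ satisfying Assumption 1 and a horizon $T$ for which a periodic path, alternating between cost and the myopic price, earns at least*

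$$c_0\ln\Big(\frac{q}{kp}\Big)\,V_k .$$

*Proof.* Take the instance above. Lemmas 5 and 6 give $V_k\le50\,Tj/H$.

Let $u^\circ$ equal $1$ for a time $S$ and then $1/2$ for a time $S$, repeated $n$ times. If $t$ lies in the closure of a phase with $u^\circ=1$, the next phase alone contributes at least

$$e^{-1}\cdot\tfrac12\big(1-e^{-1/2}\big)>\tfrac1{14}$$

to $\Psi(t)$. Lemma 4 then gives $\Pi(u^\circ)\ge nSj/448=Tj/896$. By Lemma 5, $J(u^\circ)\ge Tj/1000$ for large $H$. Since $H=\frac15\ln(q/(kp))$, the theorem follows. □

**Corollary 1.** *Fix $\vartheta\in(0,1)$. For all sufficiently large $q/p$ and all $1\le k\le(q/p)^{1-\vartheta}$,*

$$c_0\vartheta\ln(q/p)\ \le\ \sup_{\sigma,T}\frac V{V_k}\ \le\ e\big(2+\ln(1+q/p)\big).$$

*Proof.* The lower bound is Theorem 2. The upper bound is Theorem 1, since a flat price has zero variation. □

**Remark 2.** Take $k$ to be a sufficiently small constant multiple of $q/p$ in Theorem 2. For large $q/p$, this gives markets in which every path earning half of $V$ has $\Omega(q/p)$ peaks. In particular, no fixed number of pricing stages guarantees a fixed fraction of $V$.

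## 6. Two special noise settings

### 6.1. Wright–Fisher noise

The noise in Section 5 was designed for the proof. We now take $\sigma(X)=\sigma_0\sqrt{X(M-X)}$ in (1). In normalized units, $a(x)=\kappa x(1-x)$ with $\kappa=\sigma_0^2/(2q(1-\gamma c))$. Below, $C_\kappa$ and $c_\kappa$ denote positive constants that depend only on $\kappa$.

**Lemma 7.** *For all $\varepsilon$, $T$ and $k$, we have $V_k\le\varepsilon T\big(\frac4{27\kappa}+\frac14\big)+C_\kappa\varepsilon k$.*

*Proof.* We use the classical fixation probabilities

$$\psi_v(x)=\frac{1-e^{-vx/\kappa}}{1-e^{-v/\kappa}},\qquad \psi_0(x)=x.$$

They are smooth in $(v,x)\in[0,2]\times[0,1]$ and concave in $x$. They satisfy $0<\psi_v'\le1+v/\kappa$ and

$$L_u\psi_v=(u-v)x(1-x)\psi_v'+u\varepsilon(1-x)\psi_v'. \tag{11}$$

Let $G_v=\psi_v-x\ge0$. The function $G_2$ lies between two positive multiples of $x(1-x)$. Thus (11) gives $L_uG_2\le-c_\kappa G_2+C_\kappa\varepsilon$ for all $u\in[0,1]$. Since $X_0=0$, every path satisfies

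$$E[X_t(1-X_t)]\le C_\kappa\varepsilon\quad\text{for all }t. \tag{12}$$

By (F3), it suffices to consider step paths of variation at most $k$. On a step $[s,t]$ with value $v$, the profit is $(1-v)E[X_t-X_s]$. By (11), this is at most

$$\varepsilon(t-s)\,v(1-v)(1+v/\kappa)+(1-v)E\big[G_v(X_s)-G_v(X_t)\big].$$

The first terms sum to at most $\varepsilon T(\frac4{27\kappa}+\frac14)$. The function $\partial_v[(1-v)G_v]$ is smooth and vanishes at $x=0$ and $x=1$, so its absolute value is at most $C_\kappa x(1-x)$. Summation by parts and (12) now bound the sum of the second terms by $C_\kappa\varepsilon k$. □

Put $\Lambda=\ln(1/\kappa)$. Let $u^\circ$ equal $1$ for a time $\Lambda$ and then $1/2$ for a time $2\Lambda$, repeated $n$ times. The horizon is $T=3n\Lambda$.

**Lemma 8.** *We have*

$$\liminf_{\varepsilon\to0}\frac{J(u^\circ)}{\varepsilon T}\ge\frac{1-o(1)}{6\kappa},$$

*where $o(1)\to0$ as $\kappa\to0$, uniformly in $n$.*

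*Proof.* We use the branching–coalescing dual of the Wright–Fisher diffusion (Krone and Neuhauser, 1997). The moments $\mu_l(t)=E(1-X_t)^l$ satisfy $\mu_l(0)=1$ and

$$\mu_l'=u^\circ l(\mu_{l+1}-\mu_l)+\kappa l(l-1)(\mu_{l-1}-\mu_l)-\varepsilon u^\circ l\mu_l .$$

Let $K^t_s$ be a chain that starts from $1$ at $s=t$ and runs backward in time. In state $l$ it has birth rate $u^\circ(s)l$ and death rate $\kappa l(l-1)$. It is dominated by a rate-one Yule process, so it has all moments and $EK^t_s\le e^{t-s}$. For fixed $\kappa$ and $t$, the Feynman–Kac formula gives

$$EX_t=1-E\exp\Big(-\varepsilon\int_0^tu^\circ(s)K^t_s\,ds\Big)=\varepsilon\int_0^tu^\circ(s)\,EK^t_s\,ds+O(\varepsilon^2).$$

Consider one cycle, with $u^\circ=1$ on $(t_0,t_1)$ and $u^\circ=1/2$ on $(t_1,t_2)$. Since $K^{t_2}_{t_1}\ge1$, monotone coupling gives $EK_s^{t_2}\ge EK_s^{t_1}$ for all $s\le t_1$. Also, $\int_{t_0}^{t_1}EK_s^{t_1}ds\le e^\Lambda=1/\kappa$. Hence

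$$\lim_{\varepsilon\to0}\frac{E[X_{t_2}-X_{t_1}]}{\varepsilon}\ge\int_{t_0}^{t_1}EK_s^{t_2}\,ds-\frac1\kappa. \tag{13}$$

To bound the integral, let $d=1/\Lambda$ and $h(l)=1/(l-1+d)$. When the generator of the chain is applied to $h$, births contribute

$$-u^\circ\frac{l}{l+d}h(l)\le-u^\circ(1-d)h(l).$$

Deaths occur only for $l\ge2$ and contribute at most

$$\frac{\kappa l}{l-2+d}\le\kappa+\frac{4\kappa}{d}h(l).$$

For small $\kappa$ we have $8\kappa\Lambda^2\le1$, and the total is then at most $\kappa-u^\circ(1-2d)h$.

Start from $h(1)=\Lambda$ at time $t_2$. For small $\kappa$, Gronwall's inequality gives

$$Eh(K_{t_1}^{t_2})\le\Lambda e^{-(1-2d)\Lambda}+\frac{2\kappa}{1-2d}\le8\Lambda\kappa.$$

Continuing backward, for $t_0\le s\le t_1-\sqrt\Lambda$ we get

$$Eh(K_s^{t_2})\le8\Lambda\kappa\, e^{-(1-2d)\sqrt\Lambda}+\frac{\kappa}{1-2d}=(1+o(1))\kappa .$$

By Jensen's inequality, $EK_s^{t_2}\ge1/Eh(K_s^{t_2})\ge(1-o(1))/\kappa$ for these $s$. The right side of (13) is therefore at least $(1-o(1))\Lambda/\kappa$. These sales carry margin $1/2$, and each cycle has length $3\Lambda$. □

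**Theorem 3.** *There is $\kappa_0>0$ with the following property. For every $\kappa\in(0,\kappa_0)$ and every $k$, there is a horizon $T$ such that $V_k\le\frac9{10}V$ for all sufficiently small $p/q$.*

*Proof.* The leading terms in Lemmas 7 and 8 have ratio $(4/27)/(1/6)=8/9<9/10$. Choose $\kappa_0$ small. Then choose $n$ so large that $C_\kappa k/T\le1$, and finally let $\varepsilon\to0$. □

### 6.2. Variance that responds to price

Suppose now that price scales the variance as well as the drift, as it does in diffusion approximations of customer arrivals:

$$dX_t=u(t)f(X_t)\,dt+\sqrt{u(t)}\,\sigma(X_t)\,dW_t. \tag{14}$$

Price then acts only as a change of clock, as in the deterministic model of Bass et al. (1994).

**Theorem 4.** *In model (14), under Assumption 1, every price path is matched or beaten by a single-peaked one. Every optimal path is single-peaked up to a null set of times.*

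*Proof.* Let $\tau(t)=\int_0^tu$ and $\bar\tau=\tau(T)$. The solution of (14) has the law of the solution for $u\equiv1$ run on the clock $\tau$. Hence

$$J(u)=\int_0^{\bar\tau}g(s)\,ds-\int_0^Tu(t)^2g(\tau(t))\,dt .$$

If $\bar\tau\in\{0,T\}$, the profit is zero and the myopic price does strictly better. Otherwise, put $v(s)=\min(1,\sqrt{\nu/g(s)})$, and choose $\nu>0$ by continuity so that $\int_0^{\bar\tau}ds/v(s)=T$. Let $\tau^*$ solve $\dot\tau^*=v(\tau^*)$ with $\tau^*(0)=0$, and set $u^*=\dot\tau^*$. Then $\tau^*(T)=\bar\tau$.

The number $v(s)$ is the unique minimizer of $r\mapsto rg(s)+\nu/r$ on $(0,1]$. Thus

$$u^2g(\tau)+\nu\ \ge\ u\Big(v(\tau)g(\tau)+\frac{\nu}{v(\tau)}\Big),$$

with equality only if $u=v(\tau)$. Integrating over $[0,T]$ gives $\int_0^Tu^2g(\tau)\,dt\ge\int_0^{\bar\tau}vg\,ds$, that is, $J(u)\le J(u^*)$. Equality forces $u=v(\tau)$ almost everywhere.

By Lemma 1, $g$ is single-peaked. The margin $1-v$ is a nondecreasing function of $g$, so it is single-peaked along any nondecreasing clock. □

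When $\sigma=0$, models (2) and (14) coincide. Theorem 4 thus confirms that the cycles in Theorems 2 and 3 are caused by the noise.

## 7. Conclusions and future work

Under price-independent noise, a good preannounced price path for the Bass model can need arbitrarily many peaks. Within our assumptions, a fixed bound on their number costs a factor of order $\log(q/p)$ in the worst case, and an explicit flat price never loses more than this order. The classical single peak returns when price scales the variance together with the drift.

Our lower bounds are asymptotic in $q/p$, and we have not optimized their constants. They do not show that cycles matter at commonly estimated parameter values, which is a question for computation. We have also not determined whether $\log(q/(kp))$ remains the right order when $k=(q/p)^{1-o(1)}$. Discounting, cost learning and sales below cost are further directions.

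## Appendix: Proof of Lemma 1

The concavity argument follows the method used for option prices by Bergman et al. (1996). The log-concavity statement is analogous to results on passage times (Keilson, 1971).

We use the following maximum principle. Let $\phi$ be smooth on $[0,T]\times[0,1]$, with $\phi(0,\cdot)\ge0$ and

$$\phi_t\ge a\phi_{xx}+B\phi_x+C\phi,$$

where $B$ and $C$ are continuous and $B(t,0)\ge0\ge B(t,1)$. Then $\phi\ge0$.

To see this, multiply $\phi$ by a decaying exponential in $t$, so that we may assume $C<0$. At a negative minimum we would have $\phi_t\le0$, $a\phi_{xx}\ge0$, $B\phi_x\ge0$ and $C\phi>0$, which is a contradiction. These signs also hold at $x=0$ and $x=1$, where $a=0$.

Let $\sigma$ be smooth. Then $a$ and $a'$ vanish at both endpoints. Every first-order coefficient below therefore equals $\varepsilon$ at $x=0$ and $0$ at $x=1$, and the principle applies.

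Differentiating $w_t=L_1w$ in $x$ gives

$$y_t=ay_{xx}+(f+a')y_x+f'y,\qquad y(0,\cdot)=1. \tag{A1}$$

Since $f'\ge-(1+\varepsilon)$, the principle gives $y\ge e^{-(1+\varepsilon)t}$. Differentiating again gives

$$(y_x)_t=a(y_x)_{xx}+(f+2a')(y_x)_x+(2f'+a'')y_x-2y,\qquad y_x(0,\cdot)=0.$$

Hence $y_x\le0$.

The function $y_t$ also solves the differential equation in (A1). Thus $r=y_t/y$ satisfies

$$r_t=ar_{xx}+Br_x,\qquad B=f+a'+2ay_x/y,\qquad r(0,\cdot)=f'. \tag{A2}$$

Its derivative satisfies

$$(r_x)_t=a(r_x)_{xx}+(B+a')(r_x)_x+B_xr_x,\qquad r_x(0,\cdot)=-2,$$

so $r_x\le0$. Evaluating (A2) at $x=0$ and using (4), we obtain

$$(\ln g)''(t)=r_t(t,0)=\varepsilon r_x(t,0)\le0 .$$

For general $\sigma$, approximate by Bernstein polynomials. By (F3), the corresponding functions $g$ converge pointwise. Log-concavity and the bound $g(t)\ge\varepsilon e^{-(1+\varepsilon)t}$ both pass to the limit. □
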